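# A Short Proof of the Root-$n$ Consistency of an $L^2$-norm Based Test for the Equality of Several Covariance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Zhang (2016a) established that the $L^2$-norm based test for the equality of several covariance functions is root-$n$ consistent, whether it is calibrated by a scaled $\chi^2$ distribution or by random permutation. In this paper, their result is derived from the triangle inequality, Markov's inequality and two elementary moment bounds. The proof uses no central limit theorem, eigenfunction expansion or convergence of critical values. It treats all the calibrations together, and it bounds the type II error for every sample size and for all data with finite fourth moments. A short separate derivation of the limit distribution under local alternatives is also given.

KEY WORDS: covariance function; functional data; local alternative; Markov's inequality; permutation test.

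Short Title: Root-$n$ Consistency of the $L^2$-norm Based Test

## 1 Introduction

Many procedures for comparing samples of curves assume a common covariance function, and several tests of this assumption are available. For two samples, Panaretos et al. (2010) and Fremdt et al. (2013) compared finite-dimensional projections of the sample covariance functions. For $k$ samples, Zhang (2013, Ch. 10) used the $L^2$-distances between the group and pooled sample covariance functions. The main result of Guo and Zhang (2016a), their Theorems 5 and 6, is that this test is root-$n$ consistent for Gaussian data, with either a Welch–Satterthwaite or a permutation critical value.

Existing power studies for this problem rest on limit theory. Guo and Zhang (2016a) first treat the convergence of the critical values, the limit distribution under local alternatives and a normal approximation, and then turn to the power. (Their proofs are in a supplement, which we have not seen.) Guo and Zhang (2016b) follow the same plan for a studentized statistic. Boente et al. (2018) obtained the local limit distribution of a related statistic from a central limit theorem for covariance operators. Paparoditis and Sapatinas (2016) deduced consistency against fixed alternatives from a bootstrap limit theorem.

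A second line of work bounds resampling critical values by moment inequalities; see Fromont et al. (2013), Albert (2019), Kim et al. (2022) and Domingo-Enrich et al. (2025). The closest precedent for our argument is the two moments method of Kim et al. (2022), which uses the means and variances of the original and permuted statistics. For the present statistic, those variances involve eighth moments of the curves and of their permuted residuals.

In this paper, we show that no variance of a test statistic is needed. The square root of the statistic is a seminorm, so the triangle inequality separates signal from noise. Gretton et al. (2012) used this device for the maximum mean discrepancy. Each critical value is a quantile of a distribution on $[0,\infty)$, so it is at most the mean of that distribution divided by the level. This use of Markov's inequality comes from the resampling literature just cited. We observe that it also disposes of the Welch–Satterthwaite calibration, because the estimated variance cancels from the mean of the fitted distribution. The ingredients are thus familiar, and our contribution is their combination into a short and complete proof.

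Section 2 defines the test and Section 3 states the results. All proofs are in the Appendix, where Lemmas 1 and 2 and the two short proofs that follow them give the root-$n$ consistency.

## 2 The $L^2$-norm Based Test

Let $\mathcal T$ be a compact interval of length $|\mathcal T|$. We observe $k\ge2$ independent samples
$$y_{ij}=\eta_i+v_{ij},\qquad j=1,\dots,n_i,\quad i=1,\dots,k, \tag{2.1}$$
where $n_i\ge 2$ and $\eta_i\in\mathcal L^2(\mathcal T)$. Within group $i$, the $v_{ij}$ are i.i.d. centred random elements of $\mathcal L^2(\mathcal T)$ with covariance function $\gamma_i$ and $\mathrm{tr}(\gamma_i)=\int_{\mathcal T}\gamma_i(t,t)\,dt<\infty$. The null hypothesis is $H_0:\gamma_1=\dots=\gamma_k$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$-norm and inner product, on $\mathcal T$ or $\mathcal T^2$, summed over components for vectors of functions. We put $(u\otimes v)(s,t)=u(s)v(t)$, so that $\|u\otimes v\|=\|u\|\|v\|$. Let $n=\sum_in_i$, $m_i=n_i-1$ and $N=n-k$. The residuals and sample covariance functions are
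$$\hat v_{ij}=y_{ij}-\frac1{n_i}\sum_{l}y_{il},\qquad \hat\gamma_i=\frac1{m_i}\sum_j\hat v_{ij}\otimes\hat v_{ij},\qquad \hat\gamma=\frac1N\sum_im_i\hat\gamma_i .$$

For $\mathbf f=(f_1,\dots,f_k)$ with $f_i\in\mathcal L^2(\mathcal T^2)$, set $\bar f=\sum_im_if_i/N$ and
$$|\mathbf f|_n^2=\sum_im_i\|f_i-\bar f\|^2=\min_g\sum_im_i\|f_i-g\|^2. \tag{2.2}$$
Being a norm composed with a linear map, $|\cdot|_n$ is a seminorm. The test statistic and its population counterpart are
$$T_n=|(\hat\gamma_1,\dots,\hat\gamma_k)|_n^2,\qquad \Delta_n^2=|(\gamma_1,\dots,\gamma_k)|_n^2. \tag{2.3}$$

At level $\alpha\in(0,1)$, the test rejects when $T_n>\hat c$, where $\hat c$ is the upper $100\alpha$-percentile of a random distribution $Q$ on $[0,\infty)$. Guo and Zhang (2016a) consider three choices of $Q$.

*The naive method.* Let $\xi_1=\mathrm{tr}^2(\hat\gamma)$ and $\xi_2=\|\hat\gamma\|^2$, and let $\mathrm{tr}(\hat\gamma^{\otimes4})$ be the sum of the fourth powers of the eigenvalues of $\hat\gamma$. Then $Q$ is the law of $\hat\beta\chi^2_{(k-1)\hat\kappa}$, where
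$$\hat\beta=\hat q/\hat p,\qquad \hat\kappa=\hat p^2/\hat q,\qquad \hat p=\xi_1+\xi_2,\qquad \hat q=2\xi_2^2+2\,\mathrm{tr}(\hat\gamma^{\otimes4}). \tag{2.4}$$

*The bias-reduced method.* Here $\xi_1$ and $\xi_2$ in (2.4) are replaced by
$$\frac{N(N+1)\xi_1-2N\xi_2}{(N-1)(N+2)}\qquad\text{and}\qquad\frac{N^2\xi_2-N\xi_1}{(N-1)(N+2)}. \tag{2.5}$$
In both methods, $Q$ is taken to be the point mass at $0$ if $\hat\gamma=0$.

*The random permutation method.* The $n$ residuals are permuted uniformly at random and split into groups $\hat v_{ij}^*$ of sizes $n_1,\dots,n_k$. One computes $\hat\gamma_i^*=m_i^{-1}\sum_j\hat v^*_{ij}\otimes\hat v^*_{ij}$ and $T_n^*=|(\hat\gamma_1^*,\dots,\hat\gamma_k^*)|_n^2$. Then $Q$ is the empirical distribution of any number of replicates of $T_n^*$, or its exact conditional distribution.

The only property of the percentile that we use is
$$Q([\hat c,\infty))\ge\alpha. \tag{2.6}$$

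The conditions imposed by Guo and Zhang (2016a) are the following.

**Assumption A**

1. All the $v_{ij}$ are Gaussian.
2. For each $i$, $n_i/n\to\tau_i\in(0,1)$.
3. There is a finite $\rho$ with $\gamma_i(t,t)\le\rho$ for all $i$ and $t$.

## 3 Asymptotic Power of the $L^2$-norm Test

We begin with a finite-sample bound that requires no part of Assumption A.

**Theorem 1.** *Suppose that $\mu=\max_i\mathrm E\|v_{i1}\|^4<\infty$ and $\Delta_n>0$. Then, for each of the three methods,*
$$P(T_n\le\hat c)\le\frac{260\,k\mu}{\alpha\,\Delta_n^2}.$$

The constant is not optimized. The theorem concerns power only and makes no claim about the size of the test.

Now consider the local alternative
$$H_1:\ \gamma_i=\gamma+m_i^{-1/2}d_i,\qquad i=1,\dots,k, \tag{3.1}$$
where $\gamma$ is a covariance function of finite trace and $\mathbf d=(d_1,\dots,d_k)^T$. Define
$$\mathbf b_n=(\sqrt{m_i})_{i\le k},\quad \mathbf b=(\sqrt{\tau_i})_{i\le k},\quad \mathbf W_n=\mathbf I_k-\mathbf b_n\mathbf b_n^T/N,\quad \mathbf W=\mathbf I_k-\mathbf b\mathbf b^T .$$
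Under A2, $\mathbf W_n\to\mathbf W$. If $z_i=\sqrt{m_i}(f_i-\gamma)$, the $i$-th component of $\mathbf W_n\mathbf z$ is $\sqrt{m_i}(f_i-\bar f)$. Therefore
$$|\mathbf f|_n=\|\mathbf W_n\mathbf z\|,\qquad\text{and in particular}\qquad\Delta_n=\|\mathbf W_n\mathbf d\|. \tag{3.2}$$

Write $\mathbf W=\mathbf U_1\mathbf U_1^T$, where $\mathbf U_1$ has $k-1$ orthonormal columns, and let $\tilde{\mathbf d}=\mathbf U_1^T\mathbf d$. Let $(\phi_r)$ be an orthonormal basis of $\mathcal L^2(\mathcal T^2)$ consisting of eigenfunctions of
$$\varpi[(s_1,t_1),(s_2,t_2)]=\gamma(s_1,s_2)\gamma(t_1,t_2)+\gamma(s_1,t_2)\gamma(s_2,t_1),$$
with eigenvalues $\lambda_r\ge0$. Guo and Zhang measure the signal by $\delta_r^2=\sum_{l=1}^{k-1}\langle\tilde d_l,\phi_r\rangle^2$. The Cauchy–Schwarz inequality gives
$$\max_r\delta_r^2\le\|\tilde{\mathbf d}\|^2=\|\mathbf W\mathbf d\|^2. \tag{3.3}$$

The next theorem is the root-$n$ consistency. Part (a) contains Theorems 5 and 6 of Guo and Zhang (2016a), where $\mathbf d$ does not depend on $n$. Part (b) lets the signal grow with the sample size.

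**Theorem 2.** *Under Assumptions A1 and A2 and the local alternative (3.1), the following statements hold for each of the three methods.*

*(a) If $\mathbf d$ does not depend on $n$ and $\mathbf W\mathbf d\ne\mathbf 0$, then*
$$\liminf_{n\to\infty}P(T_n>\hat c)\ \ge\ 1-\frac{780\,k\,\mathrm{tr}^2(\gamma)}{\alpha\max_r\delta_r^2}.$$
*Hence the asymptotic power tends to $1$ as $\max_r\delta_r^2\to\infty$.*

*(b) If $\mathbf d$ depends on $n$ and A3 holds with $\rho$ independent of $n$, then $P(T_n>\hat c)\to1$ whenever $\|\mathbf W_n\mathbf d\|\to\infty$. This is the case if $\max_r\delta_r^2\to\infty$ and $\|\mathbf d\|=O(\|\mathbf W\mathbf d\|)$, for example along multiples of a fixed $\mathbf d^0$ with $\mathbf W\mathbf d^0\neq\mathbf 0$.*

**Remark 1.** When $\mathbf d$ depends on $n$, the condition $\max_r\delta_r^2\to\infty$ alone does not exclude the null hypothesis. Indeed, $H_0$ holds if $\mathbf d=\mathbf b_ng$ for a fixed covariance function $g\neq0$. Yet $\mathbf W\mathbf b_n$, and with it $\max_r\delta_r^2$, diverges when $k=2$ and $n_1-n_2\sim n^{3/4}$. This is why (b) is stated with $\mathbf W_n$.

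For completeness, we also prove the limit theorem of Guo and Zhang (2016a, Theorem 3). It is not used in the proofs of Theorems 1 and 2.

**Theorem 3.** *Under Assumptions A1 and A2 and the local alternative (3.1) with fixed $\mathbf d$,*
$$T_n\xrightarrow{d}T_1=\sum_{r:\lambda_r>0}\lambda_rA_r+\sum_{r:\lambda_r=0}\delta_r^2,$$
*where the $A_r\sim\chi^2_{k-1}(\delta_r^2/\lambda_r)$ are independent.*

**Remark 2.** Theorem 4 of Guo and Zhang (2016a) asserts a normal approximation as $\max_r\delta_r^2\to\infty$. For $T_1$, this needs a further condition. Let $e_1,e_2$ be bounded orthonormal functions, and take $\gamma=e_1\otimes e_1$, $d_1=h\,e_2\otimes e_2$ with $h>0$, and $d_2=\dots=d_k=0$. Then $\max_r\delta_r^2\to\infty$ as $h\to\infty$, but $T_1\stackrel d=2\chi^2_{k-1}+(1-\tau_1)h^2$, whose standardized law does not depend on $h$.

A sufficient condition is $\sigma^2=\sum_r\lambda_r\delta_r^2\to\infty$. In the representation (A.2) below, $T_1=\|\tilde{\mathbf G}\|^2+2\langle\tilde{\mathbf G},\tilde{\mathbf d}\rangle+\|\tilde{\mathbf d}\|^2$. The first term has finite variance and does not involve $\mathbf d$, and the second is exactly $N(0,4\sigma^2)$. Theorem 2 needs no such condition and covers the example above.

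## Appendix

**Lemma 1.** *For each $i$, $m_i\,\mathrm E\|\hat\gamma_i-\gamma_i\|^2\le2\mu$.*

*Proof.* Write $v_j=v_{ij}$. Expanding the residuals gives the decomposition of Hoeffding (1948),
$$\hat\gamma_i-\gamma_i=\frac1{n_i}\sum_j(v_j\otimes v_j-\gamma_i)-\frac1{n_im_i}\sum_{j<l}(v_j\otimes v_l+v_l\otimes v_j). \tag{A.1}$$
Each summand has mean zero in each of its variables when the others are held fixed. Of any two distinct summands, one contains a variable absent from the other, so their inner product has expectation zero. The mean squared norm of a summand is at most $\mu$ in the first sum and at most $4\mu$ in the second. Hence
$$m_i\,\mathrm E\|\hat\gamma_i-\gamma_i\|^2\le\frac{m_i\mu}{n_i}+\frac{2\mu}{n_i}\le2\mu.\qquad\square$$

**Lemma 2.** *For each of the three methods, $\alpha\,\mathrm E(\hat c)\le128\,k\mu$.*

*Proof.* Let $M=n^{-1}\sum_{i,j}\|\hat v_{ij}\|^4$. Since $\hat v_{ij}=v_{ij}-n_i^{-1}\sum_lv_{il}$, Minkowski's inequality gives $\mathrm E(M)\le16\mu$. By (2.6), $\alpha\hat c$ is at most the mean of $Q$. It therefore suffices to show that, given the data, the expected mean of $Q$ is at most $8kM$.

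*The two $\chi^2$ methods.* We may assume $\hat\gamma\ne0$. The mean of $Q$ is $(k-1)\hat\beta\hat\kappa=(k-1)\hat p$, where $\hat p$ equals
$$\xi_1+\xi_2\qquad\text{or}\qquad\frac{N\{N\xi_1+(N-2)\xi_2\}}{(N-1)(N+2)}.$$
We have $\|\hat\gamma\|\le N^{-1}\sum_{i,j}\|\hat v_{ij}\|^2=\mathrm{tr}(\hat\gamma)$, so $\xi_2\le\xi_1$. As $N\ge2$, both expressions lie in $(0,2\xi_1]$. Finally, $\xi_1\le(n/N)^2M\le4M$ by the Cauchy–Schwarz inequality, so the mean of $Q$ is at most $8kM$.

*The permutation method.* Let $\mathrm E^*$ denote expectation given the data. The expected mean of $Q$ is $\mathrm E^*(T_n^*)$. Let $\bar V=n^{-1}\sum_{i,j}\hat v_{ij}\otimes\hat v_{ij}$ and $X_{ij}=\hat v_{ij}^*\otimes\hat v_{ij}^*-\bar V$. The $n$ elements $X_{ij}$ are conditionally exchangeable and sum to zero. They are therefore centred, and any two of them have expected inner product $-\mathrm E^*\|X_{11}\|^2/(n-1)\le0$. Moreover, $\|\bar V\|^2+\mathrm E^*\|X_{11}\|^2=M$. Since $m_i(\hat\gamma_i^*-\bar V)=\bar V+\sum_jX_{ij}$, it follows that
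$$m_i^2\,\mathrm E^*\|\hat\gamma_i^*-\bar V\|^2\le\|\bar V\|^2+n_i\,\mathrm E^*\|X_{11}\|^2\le n_iM.$$
Taking $g=\bar V$ in (2.2) gives $\mathrm E^*(T_n^*)\le\sum_in_iM/m_i\le2kM$. $\square$

**Proof of Theorem 1.** Let $R^2=\sum_im_i\|\hat\gamma_i-\gamma_i\|^2$. The triangle inequality for $|\cdot|_n$, together with (2.2) at $g=0$, gives $\Delta_n\le\sqrt{T_n}+R$. Thus $T_n\le\hat c$ implies $\Delta_n^2\le2(\hat c+R^2)$. By Markov's inequality and the two lemmas,
$$P(T_n\le\hat c)\le\frac{2\{\mathrm E(\hat c)+\mathrm E(R^2)\}}{\Delta_n^2}\le\frac{2(128k\mu/\alpha+2k\mu)}{\Delta_n^2}\le\frac{260\,k\mu}{\alpha\Delta_n^2}.\qquad\square$$

**Proof of Theorem 2.** Under A1, $\mathrm E\{v_{i1}^2(s)v_{i1}^2(t)\}\le3\gamma_i(s,s)\gamma_i(t,t)$, so $\mu\le3\max_i\mathrm{tr}^2(\gamma_i)$.

In case (a), $\mathrm{tr}(\gamma_i)\to\mathrm{tr}(\gamma)$ by (3.1), and $\Delta_n^2\to\|\mathbf W\mathbf d\|^2\ge\max_r\delta_r^2$ by (3.2) and (3.3). In case (b), $\mu\le3\rho^2|\mathcal T|^2$ and $\Delta_n\to\infty$. Theorem 1 gives both conclusions. The last sentence of (b) follows from (3.3) and $\|\mathbf W_n\mathbf d\|\ge\|\mathbf W\mathbf d\|-o(1)\|\mathbf d\|$. $\square$

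**Proof of Theorem 3.** We use the classical central limit theorem (Bosq 2000, Theorem 2.7): if $Z_1,Z_2,\dots$ are i.i.d. centred elements of a separable Hilbert space with $\mathrm E\|Z_1\|^2<\infty$, then $n^{-1/2}\sum_{j\le n}Z_j$ converges in distribution to the centred Gaussian element with the same covariance. A standard Gaussian interpolation reduces our triangular array to this case. It resembles the additive alternatives of Boente et al. (2018).

Let $m_i^0$ and $\gamma_i^0$ be the values of $m_i$ and $\gamma_i$ at one fixed sample size. By (3.1), $\gamma_i=(1-\theta_i)\gamma+\theta_i\gamma_i^0$ with $\theta_i=(m_i^0/m_i)^{1/2}\to0$. For large $n$, we may therefore take
$$v_{ij}=\sqrt{1-\theta_i}\,u_{ij}+\sqrt{\theta_i}\,w_{ij},$$
where all the $u_{ij}$ and $w_{ij}$ are independent centred Gaussian elements, with covariance functions $\gamma$ and $\gamma_i^0$ respectively.

Multiply (A.1) by $\sqrt{m_i}$. Its second term then has mean squared norm at most $2\mu/n_i\to0$. In its first term, replace $v_{ij}\otimes v_{ij}-\gamma_i$ by $u_{ij}\otimes u_{ij}-\gamma$. The differences are i.i.d. and centred, so the resulting error has mean squared norm at most $\mathrm E\|v_{i1}\otimes v_{i1}-u_{i1}\otimes u_{i1}\|^2$. This tends to zero by dominated convergence, with dominating variable $4(\|u_{i1}\|+\|w_{i1}\|)^4$. Thus
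$$z_i:=\sqrt{m_i}(\hat\gamma_i-\gamma)=d_i+\frac{\sqrt{m_i}}{n_i}\sum_j(u_{ij}\otimes u_{ij}-\gamma)+o_p(1).$$

By the Gaussian fourth-moment formula, $u_{i1}\otimes u_{i1}$ has covariance function $\varpi$. Hence $\mathbf z\xrightarrow d\mathbf G+\mathbf d$, where the components of $\mathbf G$ are i.i.d. centred Gaussian with covariance function $\varpi$. The same is true of the $k-1$ components of $\tilde{\mathbf G}=\mathbf U_1^T\mathbf G$. By (3.2) and Parseval's identity,
$$T_n=\|\mathbf W_n\mathbf z\|^2\xrightarrow{d}\|\tilde{\mathbf G}+\tilde{\mathbf d}\|^2=\sum_r\sum_{l=1}^{k-1}\big(\langle\tilde G_l,\phi_r\rangle+\langle\tilde d_l,\phi_r\rangle\big)^2. \tag{A.2}$$
The variables $\langle\tilde G_l,\phi_r\rangle$ are independent $N(0,\lambda_r)$. The $r$-th term is therefore $\lambda_rA_r$ if $\lambda_r>0$, and $\delta_r^2$ if $\lambda_r=0$. $\square$
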